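# Exact Regret Exponents for GP-UCB and Inflated Thompson Sampling with Few Random Fourier Features in Effective Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutný and Krause showed that polylogarithmically many Quadrature Fourier Features (QFF) preserve the $\tilde O(\sqrt T)$ regret of Bayesian optimization with the squared exponential kernel. Their analysis gives no such result for Random Fourier Features (RFF). We show that this is not a defect of the analysis.

We consider GP-UCB and variance-inflated Thompson sampling on a cube of fixed dimension, with a generalized additive kernel in which some group has at least two variables. The frequencies are drawn once, acquisition functions are maximized exactly, and the feature count $m$ and exploration weight $\beta$ exceed explicit powers of $\log T$. Let $\log m=(\log T)^{a+o(1)}$ with $a<1$, let $\beta=T^{b+o(1)}$, and let the prior standard deviation be $T^{c+o(1)}\ge1$. With probability $1-o(1)$ over the frequencies, the worst-case regret over an RKHS ball is $T^{\Psi+o(1)}$, where
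$$\Psi=\min\Big\{1,\ \max\Big\{\frac12+b,\ 1-\frac{b+c}{1-a}\Big\}\Big\}.$$
For polylogarithmic $m$ and the standard prior, polylogarithmic exploration therefore has worst-case regret $T^{1-o(1)}$, and optimally tuned exploration has $T^{3/4+o(1)}$. Widening the prior restores $\tilde O(\sqrt T)$.

## 1 Introduction

Bayesian optimization (BO) is often made tractable by replacing the Gaussian process (GP) with a finite Fourier model. The frequencies can be sampled, as in RFF [1], or taken from a quadrature rule, as in QFF [2]. Mutný and Krause [2] give two reasons to prefer quadrature. Their regret bound becomes vacuous with few random features, and RFF fail in experiments that begin with adversarially placed observations.

Neither reason shows that RFF fail when the optimizer collects its own data. An optimizer queries the points that it overestimates, so it tends to repair its own errors. A lower bound must steer the algorithm to data on which it is confidently wrong, and the only tool available is a very smooth objective.

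We construct such an objective. It has a narrow ridge along a parabola that leaves the cube and re-enters it for a very short distance. From the first piece of the ridge, the RFF model concludes that the objective is almost affine on the second piece. It then explores essentially only the ends of that piece, while the objective is higher in the middle. A matching upper bound shows that the construction gives the exact exponent.

**Previous Works** The uniform kernel error of RFF is of order $m^{-1/2}$ [1, 3], so regret analyses based on it need polynomially many features [2, 4]. Sharper results concern regression. They include upper bounds [5, 6] and a lower bound for spectral approximation on an adversarial data set [7]. Overconfidence of RFF posteriors, known as variance starvation, was observed in [8] and motivated alternative approximations [9, 10]. We know of no earlier regret lower bound that separates RFF from the exact kernel, whose minimax regret is $\sqrt T$ up to logarithms [11, 12].

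Our problem is also a misspecified linear bandit. Known failures of optimism [13, 14] choose the actions and the model error freely, and standard upper bounds enlarge the confidence width or use elimination [14, 15]. Here the domain is the cube, the objective lies in the RKHS of the intended kernel, and the width need not cover the model error.

We borrow norming sets from scattered data approximation [16] and the constant-probability optimism argument from [17, 18]. Comparing model error with the suboptimality gap is an idea from [19].

**Contributions** Under Assumption 1 below:

- We give an explicit objective, independent of the frequencies, on which both algorithms almost always miss the maximum. It needs no initial data, and it needs one group with at least two variables.
- We prove a matching upper bound, which remains valid after the confidence intervals have failed.
- With such a group, polylogarithmic $m$ and the standard prior, we show that no nondecreasing exploration schedule beats $T^{3/4-o(1)}$. With a wider prior, the same features achieve $\tilde O(\sqrt T)$.

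## 2 Generalized Additive Models and Acquisition Rules

**Model** Let $D=[0,1]^d$ and $k=G^{-1}\sum_{j=1}^G k^{(j)}$. Each $k^{(j)}$ is a squared exponential kernel with lengthscale $\gamma$ on a group of coordinates. Groups may overlap, and the effective dimension $\bar d$ is the size of the largest one. The ordinary kernel is the case $G=1$.

The objective satisfies $\|g\|_k\le B$. Round $t$ reveals $y_t=g(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\rho^2)$. The regret is $R_T=\sum_{t\le T}(\max_D g-g(x_t))$.

**Features** For each group, draw $m$ independent frequencies $\omega\sim\mathcal N(0,\gamma^{-2}I)$ on its coordinates. Let $\Phi(x)\in\mathbb R^{2mG}$ list all pairs $(\cos\omega^\top x,\sin\omega^\top x)/\sqrt{mG}$. We regard a vector $\theta$ as the function $\theta(x)=\theta^\top\Phi(x)$, and $\|\theta\|_2$ is its Euclidean norm. The prior $\mathcal N(0,\tau^2I)$ gives
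$$V_t=\tau^{-2}I+\rho^{-2}\sum_{i<t}\Phi(x_i)\Phi(x_i)^\top,\qquad \nu_t=\rho^{-2}V_t^{-1}\sum_{i<t}y_i\Phi(x_i),$$
and $\sigma_t(x)^2=\Phi(x)^\top V_t^{-1}\Phi(x)$. The standard prior has $\tau=1$.

**Algorithms** Put $w_t(x)=\beta_t\sigma_t(x)$.

- *GP-UCB* queries a maximizer of $\nu_t(x)+w_t(x)$.
- *Thompson sampling* (TS) queries a maximizer of $\theta_t=\nu_t+\beta_tV_t^{-1/2}\zeta_t$, where $\zeta_t$ is a fresh standard Gaussian vector.

Maximization is exact, with any measurable rule for ties.

**Assumption 1.** *The groups and $d,\gamma,\rho,B$ are fixed, and $T\to\infty$. Write $L=\log T$. For constants $a\in[0,1)$ and $c\ge0$,*
$$m\ge L^{2\bar d+2},\qquad \log m=L^{a+o(1)},\qquad 1\le\tau=T^{c+o(1)}.$$
*The weights are deterministic and satisfy $L^{(\bar d+1)/2}\le\beta_1\le\dots\le\beta_T$.*

Polylogarithmic $m$ corresponds to $a=0$. The floor on $\beta_t$ has the order used for GP-UCB at the horizon in [2]. Our TS is inflated as in [18]. Algorithm 1 of [2] uses a constant weight and is not covered.

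**Notation** The letter $C$ denotes constants independent of $T$. We write $T^{-\infty}$ for a quantity that is uniformly $O(T^{-A})$ for every $A$. All statements are for large $T$, and distances between functions are uniform on $D$.

## 3 What Random Fourier Features Can Represent

Call a monomial *local* if its variables lie in one group. Let $N=\lceil L\rceil$.

**Lemma 1** (Representation). *There are $R=\Theta(\sqrt{\log m})$ and an event $\mathcal E$ for the frequencies, of probability $1-o(1)$, on which the following hold.*

1. *Fix $\kappa>0$ and let $n=\lceil\kappa L/\log L\rceil$. Every $\theta$ is within $\|\theta\|_2e_n$ of its Taylor polynomial of degree less than $n$, where $e_n=T^{-\kappa(1-a/2)+o(1)}$.*
2. *Every local monomial of degree $j=O(L/\log L)$ is within $T^{-\infty}$ of some $\theta$ with $\|\theta\|_2\le m(N/R)^j$.*
3. *Every such monomial is within $T^{-\infty}$ of a function of RKHS norm at most $(CL)^{(j+\bar d)/2}$.*
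4. *Fix $\delta>0$. Every $g$ with $\|g\|_k\le B$ is within $T^{-\delta+o(1)}$ of some $\theta$ with $\|\theta\|_2\le T^{(1-a)\delta+o(1)}$.*

From now on we fix frequencies in $\mathcal E$. Probabilities refer to the noise and the algorithm, and all estimates are uniform over $\mathcal E$.

Part 4 suggests the answer. The algorithms consider parameters of norm up to about $\beta\tau$, which suffice to resolve the objective to accuracy $(\beta\tau)^{-1/(1-a)}$. The next section hides a bump just below this scale.

## 4 The Hard Objective

Suppose coordinates 1 and 2 share a group, and write them as $x^1,x^2$. Fix $b\ge 0$ and $\delta>(b+c)/(1-a)$. We can then choose constants $\kappa>0$ and $\eta\in(0,1/2)$ with
$$\kappa(1-a/2)>b+c+\delta,\qquad \kappa(1/2+\eta)<\delta. \tag{1}$$
Set
$$\Delta=T^{-\delta},\quad n=\Big\lceil\frac{\kappa L}{\log L}\Big\rceil,\quad q=\lceil(\tfrac12+\eta)n\rceil,\quad \ell=\frac1{\log L},\quad Q=\ell^{-n},\quad h=Q^{-1-\eta}.$$
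Since $a<1$, these scales are separated:
$$m^C,\ C^n,\ \ell^{-C}=Q^{o(1)},\qquad Q=T^{o(1)}. \tag{2}$$
Define
$$s=x^2-(x^1-\ell)(x^1-1+h),\qquad u=(x^1)^2+s,\qquad \xi=(1-x^1)/h.$$
The function $u$ is affine, and its coefficients have absolute sum at most 3. The parabola $s=0$ meets the square in a left arc $x^1\le\ell$ and a much shorter right arc $0\le\xi\le1$. Up to an error $T^{-\infty}$, the objective is $-r+H$, where
$$r=\Delta\,(x^1+h^{-8}s^2),\qquad H=8\Delta\,u^{2q}\,\xi(1-\xi). \tag{3}$$

The visible part $-r$ has degree four and maximum zero. On the right arc it is about $-\Delta$. The hidden part $H$ vanishes at both ends of that arc and lifts its midpoint to about $+\Delta$.

## 5 Regret Bounds

Every result in this section assumes Assumption 1 and holds for both algorithms. Let $\mathcal R_T=\sup_{\|g\|_k\le B}\mathbb E R_T$.

**Theorem 1** (Missed maximum). *Let $\bar d\ge2$, $\beta_T\le T^{b+o(1)}$ and $\frac{b+c}{1-a}<\delta<\frac12-b$. There is $g$ with $\|g\|_k\le B$, depending on $T$ but not on the frequencies, with the following property. With probability $1-o(1)$, all but $o(T)$ queries satisfy $g(x_t)\le\max g-T^{-\delta}/2$.*

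A larger weight shrinks the bump that can be hidden, but it has its own cost.

**Theorem 2** (Excess exploration). *If $\beta_t\ge\beta\ge1$ for all $t>T/2$, then $\mathcal R_T\ge T^{-o(1)}\min\{\beta\sqrt T,T\}$.*

**Theorem 3** (Upper bound). *Let $\beta_t\equiv\beta=T^{b+o(1)}$ and $0<\delta<\frac{b+c}{1-a}$. Then $\mathcal R_T\le Cm^3\beta\sqrt T+T^{1-\delta+o(1)}$.*

**Corollary 1** (Exact exponent). *If $\bar d\ge2$ and $\beta_t\equiv\beta=T^{b+o(1)}$, then $\mathcal R_T=T^{\Psi+o(1)}$, where*
$$\Psi=\min\Big\{1,\ \max\Big\{\frac12+b,\ 1-\frac{b+c}{1-a}\Big\}\Big\}.$$

*Proof.* The upper bound follows from Theorem 3 and $R_T\le2BT$. Theorem 2 gives the lower bound unless $\frac{b+c}{1-a}<\frac12-b$. In that case, let $\delta$ decrease to $\frac{b+c}{1-a}$ in Theorem 1. ∎

**Corollary 2** (Optimal tuning). *Let $\bar d\ge2$ and $\tau=1$. Every schedule allowed by Assumption 1 has*
$$\mathcal R_T\ge T^{\frac{3-2a}{4-2a}-o(1)},$$
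*and a constant schedule attains this exponent. For polylogarithmic $m$, the exponent is $3/4$.*

*Proof.* Let $b^*=\frac{1-a}{4-2a}$. By Corollary 1, $\beta=T^{b^*}$ attains the exponent.

For the lower bound, fix $\varepsilon\in(0,b^*)$ and put $\beta=\beta_{\lfloor T/2\rfloor}$. If $\beta\ge T^{b^*-\varepsilon}$, apply Theorem 2. Otherwise apply Theorem 1, with $b=b^*-\varepsilon$ and $\delta=\frac1{4-2a}$, to the schedule $\min\{\beta_t,\beta\}$. This schedule produces the same first $\lfloor T/2\rfloor$ rounds. Finally let $\varepsilon\to0$. ∎

**Corollary 3** (Wide prior). *For any $\bar d$, the choices $m=\lceil L^{2\bar d+2}\rceil$, $\beta_t\equiv L^{(\bar d+1)/2}$ and $\tau=T$ give $\mathcal R_T=\tilde O(\sqrt T)$.*

*Proof.* Take $\delta=3/4$ in Theorem 3. ∎

## 6 Conclusion

Under the standard prior and in effective dimension at least two, polylogarithmically many random features lose a power of $T$ relative to quadrature features. Tuning the exploration weight reduces this loss but cannot remove it. Rescaling the prior removes it.

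These are asymptotic worst-case results. The hard objective depends on the horizon, and the $o(1)$ terms decay slowly. We leave open the case $\bar d=1$, weights below the floor in Assumption 1, and frequencies that are redrawn in every round.

# Supplementary Material

## A Third-party Results

**Fact 1** (Inequalities of A. and V. Markov [20]). If $p$ has degree at most $M$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le M^2$ there, and $|p^{(j)}(0)|\le M^j$. In particular, its coefficients have absolute sum at most $e^M$.

**Fact 2** (Gaussian RKHS [21]). The functions $z^je^{-z^2/2\gamma^2}/(\gamma^j\sqrt{j!})$ are orthonormal in the RKHS on $\mathbb R$, and norms multiply under tensor products. In any dimension, $|\partial^\alpha g|\le\|g\|(\mathbb E\omega^{2\alpha})^{1/2}$. For the additive kernel, $\|g\|_k^2$ is the minimum of $G\sum_j\|g_j\|^2_{k^{(j)}}$ over decompositions $g=\sum_jg_j$ on $D$.

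**Fact 3** (Self-normalized and potential bounds [22]). Let $\Gamma_t=\log\det(\tau^2V_t)$. With probability at least $1-1/T$, for all $t$,
$$\Big\|\rho^{-2}V_t^{-1/2}\sum_{i<t}\epsilon_i\Phi(x_i)\Big\|_2\le\sqrt{\Gamma_t+2L}. \tag{4}$$
Moreover, $\bar\sigma_t=\min\{\sigma_t(x_t),\rho\}$ satisfies $\sum_{t\le T}\bar\sigma_t^2\le2\rho^2\Gamma_{T+1}$.

## B Proofs

### B.1 Representation

*Proof of Lemma 1.* Define $R$ by $\exp(-\bar dR^2/2\gamma^2)=m^{-1/(4\bar d+4)}$. Then $1\le R\le\sqrt L$ and $R=L^{a/2+o(1)}$. For a group of size $d_j$, divide $[-R,R]^{d_j}$ into cells of side $R/(2\bar dN^2)$. Let $\mathcal E$ be the event that every cell contains a frequency of its group and that all frequencies have norm at most $C\sqrt{\log m}$.

Each cell has expected count at least $C^{-1}m^{1-1/(4\bar d+4)}N^{-2\bar d}\ge C^{-1}L^{3/2}$. There are $O(L^{2\bar d})$ cells. Union bounds over the cells and over the Gaussian tails give $\mathbb P(\mathcal E)=1-o(1)$.

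*Part 1.* Taylor's theorem for $e^{\mathrm i\omega^\top x}$ and Cauchy–Schwarz give the claim with $e_n=(C\sqrt{\log m})^n/n!$. Its size follows from $n!=T^{\kappa+o(1)}$ and $L^n=T^{\kappa+o(1)}$.

*Part 2.* Let $\alpha$ be the exponent vector of the monomial, and let $\omega_i$ range over the frequencies of its group that lie in $[-R,R]^{d_j}$. Let $p$ be a real polynomial of degree at most $N$. By Fact 1, $p$ varies on a cell by at most half of $\sup_{[-R,R]^{d_j}}|p|$. This supremum is therefore at most $2\max_i|p(\omega_i)|$. Applying Fact 1 in each variable,
$$|\partial^\alpha p(0)|\le2(N/R)^j\max_i|p(\omega_i)|.$$
By Hahn–Banach, there are real weights with $\sum_i|\lambda_i|\le2(N/R)^j$ and $\sum_i\lambda_ip(\omega_i)=\partial^\alpha p(0)$ for all such $p$.

Apply this identity to the degree-$N$ Taylor polynomial of $\omega\mapsto e^{\mathrm i\omega^\top x}$. It shows that $\operatorname{Re}\big(\mathrm i^{-j}\sum_i\lambda_ie^{\mathrm i\omega_i^\top x}\big)$ differs from the monomial by at most
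$$2(N/R)^j\frac{(\bar dR)^{N+1}}{(N+1)!}\le T^{O(1)}(C/\sqrt L)^{L}=T^{-\infty}.$$
Its parameter has norm at most $\sqrt{mG}\sum_i|\lambda_i|\le m(N/R)^j$.

*Part 3.* In one variable, use $z^je^{-z^2/2\gamma^2}\sum_{i\le N}(z^2/2\gamma^2)^i/i!$, which is within $T^{-\infty}$ of $z^j$ on $[0,1]$. By Fact 2, its squared norm is
$$\gamma^{2j}\sum_{i\le N}\frac{(2i+j)!}{4^i(i!)^2}\le\gamma^{2j}(N+1)(2N+j)^j.$$
Take the product over the variables of the group.

*Part 4.* Apply Fact 2 to each component of $g$, using $\mathbb E\omega^{2\alpha}\le(2/\gamma^2)^{|\alpha|}\alpha!$. Thus $g$ is a convergent series of local monomials, and its degree-$j$ coefficients have absolute sum at most $C^{j+1}/\sqrt{j!}$.

Truncation at degree $n=\lceil2\delta L/\log L\rceil$ has error $T^{-\delta+o(1)}$. By part 2, the truncation is within $T^{-\infty}$ of a parameter of norm at most $Cm\sum_{j\le n}(CN/R)^j/\sqrt{j!}$. The last term of this sum is the largest, and it equals $T^{2\delta(1-a/2)-\delta+o(1)}=T^{(1-a)\delta+o(1)}$. ∎

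### B.2 One round of either algorithm

Write
$$\|\theta\|_{V_t}^2=\theta^\top V_t\theta=\tau^{-2}\|\theta\|_2^2+\rho^{-2}\sum_{i<t}\theta(x_i)^2,$$
so that $|\theta(x)|\le\|\theta\|_{V_t}\sigma_t(x)$. Let $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$. Let $\mathcal N_t$ be the event that the left side of (4) is at most $\beta_t/8$. Define
$$\Omega_t^2=\mathbb E_t\min\{w_t(x_t),1\}^2.$$

**Lemma 2** (Estimation). *With probability at least $1-1/T$, all the events $\mathcal N_t$ hold. On $\mathcal N_t$, every parameter $f$ satisfies*
$$\|\nu_t-f\|_{V_t}\le\frac{\beta_t}8+\frac{\|f\|_2}\tau+\frac1\rho\Big(\sum_{i<t}(g(x_i)-f(x_i))^2\Big)^{1/2}. \tag{5}$$
*Furthermore,*
$$\sum_{t\le T}\bar\sigma_t^2\le m,\qquad \mathbb E\sum_{t\le T}\Omega_t^2/\beta_t^2\le m. \tag{6}$$

*Proof.* Use Lemma 1(1) with $\kappa$ so large that $\tau^2Te_n^2\le\rho^2$. Every $\Phi(x)$ is within $e_n$ of the span of the Taylor coefficients of $\Phi$ of degree less than $n$. This span has dimension at most $Gn^{\bar d}$. The eigenvalues of $\sum_i\Phi(x_i)\Phi(x_i)^\top$ beyond the first $Gn^{\bar d}$ therefore sum to at most $Te_n^2$. Hence
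$$\Gamma_{T+1}\le Gn^{\bar d}\log(1+\tau^2T/\rho^2)+1=o(L^{\bar d+1}).$$
Fact 3 now gives the first claim and (6), since $1/\beta_t\le\rho$. Inequality (5) is the triangle inequality applied to
$$V_t(\nu_t-f)=\rho^{-2}\sum_{i<t}\big(\epsilon_i+g(x_i)-f(x_i)\big)\Phi(x_i)-\tau^{-2}f.\qquad∎$$

For GP-UCB, define $\theta_t=\nu_t+\beta_tV_t^{-1}\Phi(x_t)/\sigma_t(x_t)$. Then $\theta_t(x)\le\nu_t(x)+w_t(x)$, with equality at $x_t$. So in both algorithms, $x_t$ maximizes $\theta_t$.

Call $\theta_t$ *typical* if $\|\theta_t-\nu_t\|_{V_t}\le m\beta_t$. This always holds for GP-UCB. For TS, Gaussian concentration bounds the failure probability by $e^{-m^2/8}=T^{-\infty}$.

Call round $t$ *calibrated for $f$* if $\|\nu_t-f\|_{V_t}\le\beta_t/2$. In such a round,
$$\|\theta-\nu_t\|_{V_t}\le(m+1)\beta_t\quad\Longrightarrow\quad|\theta(x)-f(x)|\le2m\,w_t(x)\ \text{ for all }x. \tag{7}$$

**Lemma 3** (Widths and gaps). *Let round $t$ be calibrated for $f$, and suppose $r_f:=\max f-f$ is at most $m$.*

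1. *For each $x$, with conditional probability at least $1/7$, $w_t(x)\le2r_f(x)+4m\,w_t(x_t)$.*
2. *If $\Omega_t<1/3$, then $w_t(x)\le2r_f(x)+12m\Omega_t$ for all $x$. In that case every $\theta$ as in (7) has $\max\theta\ge\max f-24m^2\Omega_t$.*
3. *$\mathbb E_t\,r_f(x_t)^2\le m^5\Omega_t^2+T^{-\infty}$.*

*Proof.* A standard Gaussian exceeds 1 with probability greater than $0.15$. So in either algorithm, with probability at least $1/7$, $\theta_t$ is typical and $\theta_t(x_t)\ge\nu_t(x)+w_t(x)$. On this event,
$$f(x)+w_t(x)/2\le\theta_t(x_t)\le\max f+2m\,w_t(x_t),$$
which gives part 1.

If $\Omega_t<1/3$, Markov's inequality gives $\mathbb P_t(w_t(x_t)>3\Omega_t)\le1/9<1/7$. Together with part 1, this proves the width bound in part 2. Applying that bound and (7) at a maximizer of $f$ proves the rest of part 2.

For typical $\theta_t$, it follows that
$$r_f(x_t)\le2m\min\{w_t(x_t),1\}+24m^2\Omega_t.$$
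When $w_t(x_t)>1$ or $\Omega_t\ge1/3$, the same inequality follows from $r_f\le m$. Squaring and taking expectations gives part 3. ∎

### B.3 The missed maximum

We use the notation of Section 4 and the hypotheses of Theorem 1. Introduce two test polynomials,
$$\varphi_0=\Delta u^q,\qquad\varphi_1=\Delta u^q\xi.$$
By (2), the coefficients of each of $r,H,\varphi_0,\varphi_1$ have absolute sum at most $\Delta T^{o(1)}$. Their degrees are at most $4$, $2q+2$, $q$ and $q+1$. By (1),
$$\Delta L^q=T^{-\delta+\kappa(1/2+\eta)+o(1)}$$
is polynomially small. Lemma 1(2,3) therefore provides, with errors $T^{-\infty}$:

- an objective $g\approx-r+H$ with $\|g\|_k\le B$, independent of the frequencies;
- parameters $f\approx-r$, $\psi_0\approx\varphi_0$ and $\psi_1\approx\varphi_1$, each of Euclidean norm at most 1.

Since $\min r=0$, the gap $r_f$ is within $T^{-\infty}$ of $r$. Also $r\le1$.

Define
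$$S=\{x\in D:s^2\le3m^5h^8\},\qquad U=S\cap\{x^1\ge\tfrac12\},\qquad U^\circ=U\cap\{m^{-6}\le\xi\le1-m^{-6}\}.$$
A *fibre* is a subset of $U$ obtained by fixing $s$ and all coordinates other than the first two.

**Lemma 4** (Geometry).

1. *Each fibre is parametrized by $\xi\in[0,\xi_s]$, where $|\xi_s-1|\le3h$. On it, $\psi_0=\Delta+o(\Delta)$ and $\psi_1=\Delta\xi+o(\Delta)$.*
2. *On $D$, $|\varphi_0|\le2r$ and $|\varphi_1|\le2r$.*
3. *On $U^\circ$, $|H|\le3\Delta$. Elsewhere in $D$, $|H|\le m^{-5}r$.*
4. *$\max g\ge(1-o(1))\Delta$.*

*Proof.* We split $D$ into three regions.

*Away from the parabola.* If $|s|\ge h^2$, then $r\ge\Delta h^{-4}$, while $|H|$ and $|\varphi_i|$ are at most $8\Delta\,3^{2q}h^{-2}$. Parts 2 and 3 follow there from (2).

Now let $|s|<h^2$, a region that contains $S$. The constraint $x^2\ge0$ gives $(x^1-\ell)(1-h-x^1)<h^2$. Hence $x^1\le2\ell$ or $\xi\le1+3h$.

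*Near the left arc.* If $x^1\le2\ell$, then $|u|\le5\ell^2$ and $u^2\le2r/\Delta$. Therefore
$$|\varphi_i|\le2h^{-1}(5\ell^2)^{q-2}r\le Q^{-\eta+o(1)}r,\qquad |H|\le16h^{-2}(5\ell^2)^{2q-2}r\le Q^{-2\eta+o(1)}r.$$

*Near the right arc.* If $\xi\le1+3h$, then $u^q$ and $u^{2q}$ are $1+O(nh)=1+o(1)$, and $r\ge(1-2h)\Delta$. Thus $|\varphi_i|\le2r$ and $|H|\le3\Delta$. Outside $S$ we have $r\ge3m^5\Delta$. On $U\setminus U^\circ$ we have $|H|\le9m^{-6}\Delta$. This completes parts 2 and 3.

For fixed $|s|<h^2$, the coordinate $x^2=s+(x^1-\ell)h(1-\xi)$ decreases in $\xi\in[0,1+3h]$. It lies in $(0,1)$ for $\xi\le1-3h$ and is negative at $\xi=1+3h$. This gives part 1. For part 4, evaluate (3) at $s=0$, $\xi=1/2$. ∎

Call round $t$ *good* if $\mathcal N_t$ holds and
$$\sum_{i<t}H(x_i)^2/\beta_i^2\le m^{-1},\qquad\sum_{i<t}r(x_i)^2/\beta_i^2\le m^7. \tag{8}$$
This depends only on the past. Because the weights are nondecreasing, (5) shows that a good round is calibrated for $f$. By Lemma 4(2), a good round also has
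$$\|\psi_0\|_{V_t},\ \|\psi_1\|_{V_t}\le m^4\beta_t. \tag{9}$$

Call a parameter $\theta$ *flat* if $\theta\ge\max_D\theta-m^{-30}\Delta$ on the whole of some fibre. The next two lemmas show that entering $U^\circ$ requires a flat parameter, and that flat parameters are rare.

**Lemma 5** (Forced flatness). *Let round $t$ be good, with $\Omega_t<m^2\Delta$. If $\theta_t$ is typical and $x_t\in U^\circ$, then $\theta_t$ is flat on the fibre through $x_t$.*

*Proof.* Lemma 3(2) and (7) give
$$w_t\le m^6\Delta,\qquad|\theta_t|\le3m^7\Delta\qquad\text{on }S. \tag{10}$$
Since $V_t\succeq\tau^{-2}I$, we also have $\|\theta_t\|_2\le1+2m\beta_t\tau\le T^{b+c+o(1)}$. By Lemma 1(1), (1) and (2), $\theta_t$ is within $Q^{-\eta}\Delta/2$ on $D$ of a polynomial of degree less than $n$.

Restrict this polynomial to the full parabola containing the fibre. The result is a polynomial $p$ in $x^1$ of degree less than $2n$. The part of this parabola with $x^1\in[0,\ell/2]$ lies in $S$, so $|p|\le4m^7\Delta$ there. Rescaling this interval to $[-1,1]$ and using the coefficient bound of Fact 1,
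$$\max_{[0,1]}|p''|\le4n^2(4e/\ell)^{2n}\cdot4m^7\Delta=Q^{2+o(1)}\Delta.$$
Along the fibre, $x^1$ varies by at most $2h=2Q^{-1-\eta}$. So on the fibre, $\theta_t$ is within $Q^{-\eta}\Delta$ of an affine function of $\xi$.

The maximizer $x_t$ is at $\xi$-distance at least $m^{-6}/2$ from both ends. The slope of the affine function is therefore at most $4m^6Q^{-\eta}\Delta$ in absolute value. On the whole fibre, $\theta_t\ge\theta_t(x_t)-10m^6Q^{-\eta}\Delta$. Now apply (2). ∎

**Lemma 6** (Rare entry). *In a good round,*
$$\mathbb P_t(x_t\in U^\circ)\le e^2m^{-4}\,\Omega_t^2/\Delta^2+T^{-\infty}.$$

*Proof.* The bound is trivial unless $\Omega_t<m^2\Delta$, so assume this.

*GP-UCB.* Suppose $x_t\in U^\circ$, and put
$$\psi=\psi_1-\frac{\psi_1(x_t)}{\psi_0(x_t)}\psi_0.$$
By (9), $\|\psi\|_{V_t}\le3m^4\beta_t$. By Lemma 4(1), one end $x'$ of the fibre through $x_t$ has $|\psi(x')|\ge\Delta/3$.

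Since $\psi(x_t)=0$, the vectors $(\theta_t-\nu_t)/\beta_t$ and $\psi/\|\psi\|_{V_t}$ are orthonormal in the $V_t$ inner product. Evaluation at $x'$ has dual norm $\sigma_t(x')$. Bessel's inequality gives
$$w_t(x')^2\ge\big(\theta_t(x')-\nu_t(x')\big)^2+\frac{\Delta^2}{81m^8}.$$
Using $w_t(x')\le m^6\Delta$ from (10), and then Lemma 5,
$$\nu_t(x')+w_t(x')\ge\theta_t(x')+\frac{\Delta}{162m^{14}}>\theta_t(x_t)=\nu_t(x_t)+w_t(x_t).$$
This contradicts the choice of $x_t$. Hence $x_t\notin U^\circ$.

*Thompson sampling.* Let $A$ be the set of flat $\theta$ with $\|\theta-\nu_t\|_{V_t}\le m\beta_t$. By Lemma 5, it suffices to bound $\mathbb P_t(\theta_t\in A)$. Put $J=m^{20}$ and
$$v_j=\frac1{2m^5}\Big(\psi_0+\frac jJ\psi_1\Big),\qquad j=1,\dots,J.$$
We prove three properties of the translates $A+v_j$.

*(i) Each translate has probability at least $e^{-2}\,\mathbb P_t(\theta_t\in A)$.* By (9), $\|v_j\|_{V_t}\le\beta_t/m$. In the coordinates $\zeta_t$, we are shifting a subset of the ball of radius $m$ by at most $1/m$. The Gaussian density decreases by a factor of at most $e^2$.

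*(ii) The translates are disjoint.* Suppose $\theta+v_i=\theta'+v_j$, with $i<j$ and $\theta,\theta'\in A$. Then $\theta=\theta'+\lambda\psi_1$ for some $\lambda\ge m^{-25}/2$. Evaluating at the end $\xi=\xi_s$ of a flat fibre of $\theta'$ gives
$$\max\theta\ge\max\theta'-m^{-30}\Delta+(1-o(1))\lambda\Delta.$$
Evaluating at the end $\xi=0$ of a flat fibre of $\theta$ gives
$$\max\theta'\ge\max\theta-m^{-30}\Delta-o(\lambda\Delta).$$
Adding these yields $(1-o(1))\lambda\le2m^{-30}$, a contradiction.

*(iii) Their union has probability at most $m^{16}\Omega_t^2/\Delta^2$.* We may assume $\Omega_t\le m^{-8}\Delta$. Suppose $\theta_t=\theta+v_j$ with $\theta\in A$. Evaluate at the end $\xi=0$ of a flat fibre of $\theta$, and use Lemma 3(2):
$$\max\theta_t\ge\max f-24m^2\Omega_t-m^{-30}\Delta+(\tfrac12-o(1))m^{-5}\Delta\ge\max f+\tfrac14m^{-5}\Delta.$$
By (7), this forces $w_t(x_t)\ge m^{-6}\Delta/8\ge m^{-8}\Delta$. Markov's inequality gives (iii).

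Combining the three properties,
$$e^{-2}J\,\mathbb P_t(\theta_t\in A)\le m^{16}\,\Omega_t^2/\Delta^2.\qquad∎$$

*Proof of Theorem 1.* In a good round, Lemma 3(3) gives $\mathbb E_t\,r(x_t)^2\le m^5\Omega_t^2+T^{-\infty}$. Lemmas 4(3) and 6 then give
$$\mathbb E_tH(x_t)^2\le9\Delta^2\,\mathbb P_t(x_t\in U^\circ)+m^{-10}\,\mathbb E_t\,r(x_t)^2\le m^{-3}\Omega_t^2+T^{-\infty}.$$
Summing over good rounds and using (6),
$$\mathbb E\sum_{t\text{ good}}\frac{H(x_t)^2}{\beta_t^2}\le2m^{-2},\qquad\mathbb E\sum_{t\text{ good}}\frac{r(x_t)^2}{\beta_t^2}\le2m^6.$$
With probability at least $1-4/m-1/T$, these two sums are at most $m^{-1}$ and $m^7$, and every $\mathcal N_t$ holds. On that event, induction on $t$ in (8) shows that every round is good.

Consequently $\sum_{t\le T}H(x_t)^2\le\beta_T^2$. The number of rounds with $H(x_t)>\Delta/4$ is thus at most $16\beta_T^2/\Delta^2$, which is $o(T)$ because $b+\delta<1/2$. In every other round $g(x_t)\le\Delta/4+T^{-\infty}$. Lemma 4(4) completes the proof. ∎

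### B.4 Excess exploration

*Proof of Theorem 2.* Here let $\Delta=\min\{\beta/\sqrt T,m^{-2}\}$. By Lemma 1, there is a parameter $\psi$ within $T^{-\infty}$ of the coordinate function $x^1$, with $\|\psi\|_2\le m^2$. (We number the coordinates so that the first belongs to a group.) There is also an objective $g$ within $T^{-\infty}$ of $-\Delta x^1$, with $\|g\|_k\le B$. By (5), round $t$ is calibrated for $f=-\Delta\psi$ whenever $\mathcal N_t$ holds.

Put $X_t=\sum_{i<t}x_i^1$. Consider a round $t>T/2$ in which $\mathcal N_t$ holds and $X_t\le T/m^6$. Then
$$\|\psi\|_{V_t}^2\le m^4+\rho^{-2}(X_t+1)\le CT/m^6.$$
A point $x$ with $x^1=1$ therefore has $\sigma_t(x)\ge C^{-1}m^3/\sqrt T$. Also $r_f\le2\beta_t/\sqrt T$. By Lemma 3(1), $\sigma_t(x_t)\ge C^{-1}m^2/\sqrt T$ with conditional probability at least $1/7$. Hence $\mathbb E_t\bar\sigma_t^2\ge C^{-1}m^4/T$.

Summing over $t>T/2$ and using (6),
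$$\mathbb P\big(X_{T+1}\le T/m^6\text{ and all }\mathcal N_t\text{ hold}\big)\le Cm^{-3}.$$
So with probability $1-o(1)$, $R_T\ge\Delta T/m^6-T^{-\infty}$. The theorem follows because $m=T^{o(1)}$. ∎

### B.5 The upper bound

*Proof of Theorem 3.* By Lemma 1(4), there is $\chi=T^{-\delta+o(1)}$ such that every admissible $g$ is within $\chi$ of a parameter $f$ with $\|f\|_2\le\beta\tau/8$. On $\mathcal N_t$, (5) gives
$$\|\nu_t-f\|_{V_t}\le\beta/4+\chi\sqrt t/\rho. \tag{11}$$
Let $t_1=\min\{T,\lfloor(\rho\beta/4\chi)^2\rfloor\}$.

*Calibrated rounds.* For $t\le t_1$, round $t$ is calibrated on $\mathcal N_t$. Lemma 3(3), (6) and Cauchy–Schwarz give
$$\mathbb ER_{t_1}\le m^3\beta\sqrt{t_1}+2\chi t_1+C\le2m^3\beta\sqrt{t_1}.$$
If $t_1=T$, we are done. Otherwise $\mathbb ER_{t_1}/t_1\le Cm^3\chi$.

*Later rounds.* The confidence intervals may now fail, so we compare each query with the average of the earlier ones. Work on the event that all $\mathcal N_t$ hold and all $\theta_t$ are typical. Its complement contributes $O(1)$ to $\mathbb ER_T$.

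For $t>t_1$ we have $\beta\le4\chi\sqrt t/\rho$, so (11) gives $\|\theta_t-f\|_{V_t}\le Cm\chi\sqrt t$. By Cauchy–Schwarz, the average of $|\theta_t(x_i)-f(x_i)|$ over $i<t$ is at most $Cm\chi$. Since $x_t$ maximizes $\theta_t$,
$$\theta_t(x_t)\ge\frac1{t-1}\sum_{i<t}g(x_i)-Cm\chi.$$
We also have $g(x_t)\ge\theta_t(x_t)-Cm\chi\sqrt t\,\sigma_t(x_t)-\chi$. Therefore
$$\max g-g(x_t)\le\frac{R_{t-1}}{t-1}+Cm\chi\big(1+\sqrt t\,\bar\sigma_t\big).$$
Replacing $\sigma_t(x_t)$ by $\bar\sigma_t$ is valid, because when they differ the last term already exceeds $2B$. Rearranging,
$$\frac{R_t}t-\frac{R_{t-1}}{t-1}\le Cm\chi\Big(\frac1t+\frac{\bar\sigma_t}{\sqrt t}\Big).$$
By (6) and Cauchy–Schwarz, the right sides sum to at most $Cm\chi(L+\sqrt{mL})\le Cm^3\chi$. Thus $\mathbb ER_T\le Cm^3\chi T+C$. Together with the case $t_1=T$, this proves the theorem. ∎
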